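\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\IGM}{\mathrm{IGM}}
\newcommand{\IGR}{\mathrm{IGR}}
\newcommand{\rGT}{r_{\mathrm{GT}}}

\title{A Short Proof of the Regret Bounds for\\ Estimating $\alpha$-Rank by Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the payoffs of a game can only be sampled, its $\alpha$-rank must be inferred from a limited number of noisy queries. \citet{rashid} choose these queries by information gain and state regret bounds that decay exponentially in the cube root of the budget. We give a short, self-contained proof of their bounds. It follows one number: the largest posterior standard deviation among the payoff comparisons that determine the $\alpha$-rank. This number controls regret, and it equals the conditional entropy of the $\alpha$-rank up to constant factors. The proof needs no martingale concentration and no bound on the maximum information gain. It also closes a gap in the original argument and gives regret that decays exponentially in the budget itself.
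\end{abstract}

\section{Introduction}

Trained agents are often ranked by treating them as the strategies of a game. The payoffs of this game are measured by playing matches, which are noisy and costly. A method for estimating a ranking such as $\alpha$-rank \citep{omidshafiei} therefore has to decide which matches to play.

\citet{rashid} make this decision by placing a Gaussian prior on the payoffs and maximizing information gain. Their main theorem, Proposition~2, says that regret vanishes when $T$ queries are chosen to maximize information about the $\alpha$-rank. Its expanded form gives a rate. That rate comes from their Proposition~1, which treats information about the payoffs.

Their proof rests on the confidence bound of \citet[Theorem~6]{srinivas}, a martingale result built for adaptive queries. They estimate the constants in that bound, count the possible $\alpha$-ranks, prove a Fano-type inequality and invert the binary entropy function. We use none of these steps. Neither strategy looks at the observed payoffs, so Markov's inequality bounds regret in terms of a posterior standard deviation, which we call the \emph{width}. The first strategy has small width by the pigeonhole principle. The second has small width because entropy and width are comparable.

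\textbf{Contributions:} We prove both propositions from two elementary lemmas, for any Gaussian prior, and improve the exponent from order $T^{1/3}$ to order $T$. We also supply a step missing from the original proof: the passage from an entropy averaged over the prior to regret in one fixed game.

\section{Background}

\paragraph{Games and $\alpha$-Rank}
We list the expected payoffs of a game in a vector $M\in\R^N$, with $N\ge2$. The $\alpha$-rank $f(M)$ is the stationary distribution of a Markov chain on strategies. We work in the infinite-$\alpha$ regime. For example, with one population of $S$ strategies, the chain moves to each strategy that beats the current one with probability $(1-\epsilon)/(S-1)$. It moves to each strategy that loses to it with probability $\epsilon/(S-1)$, where $0<\epsilon<1/2$, and ties receive the average of these values. We use only the following fact, which holds for any number of populations: \emph{$f(M)$ is determined by the signs of the differences $M(i)-M(j)$.}

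\section{Related Work}

\citet{rowland} bound the sample complexity of $\alpha$-rank using the same fact, and \citet{du} reduce the number of queries for low-rank games. \citet{bect} prove consistency under the prior for a broad class of Gaussian Process designs. In general, optimality under a prior does not give exponential decay on a fixed instance: \citet{komiyama} shows that it fails for adaptive best-arm identification.

Our tools have clear precedents. \citet{vakili} observed that maximum-variance sampling is independent of the noise, and obtained confidence intervals by splitting the posterior variance into a bias term and a noise term. Lemma~\ref{lem:tail} is their argument, applied to a posterior draw. In Lemma~\ref{lem:entropy}, the upper bound replaces a binary entropy by a Gaussian curve, as \citet{houlsby} do approximately. The lower bound uses the idea that links Gaussian noise sensitivity to surface area \citep{ledoux,klivans}: two nearby random points get different labels when they straddle a boundary.

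\subsection*{The Original Analysis}

The closest work is that of \citet{rashid}, and we know of no other proof of their main theorem. We keep their model and their idea of comparing the entropies left by the two strategies. This comparison follows from the definitions when the data are averaged over the prior. They then bound the larger entropy using Proposition~1, in which the data come from a fixed game. These are different averages, and the entropy in the comparison is in fact of order $T^{-1/2}$ (Appendix~\ref{sec:further}). We connect the two through the width, which does not depend on how the data are generated.

\section{Method}

This section recalls the setting of \citet{rashid}.

\paragraph{Payoffs: Ground Truth and Belief}
The \emph{model} has a prior $M\sim\Nor(\mu,K)$ and independent $\Nor(0,\sigma_A^2)$ observation noise. Let $\sigma_0^2=\max_aK_{aa}>0$. With $d=\operatorname{rank}K$, we write
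\[
M(a)=\mu(a)+x_a^\top\theta,\qquad \theta\sim\Nor(0,I_d).
\]
The \emph{true game} $M_\star$ corresponds to a fixed parameter $\theta_\star$, whose Euclidean norm $B=|\theta_\star|$ is the RKHS norm of $M_\star-\mu$. Such a parameter always exists if $K$ is invertible. Otherwise, its existence is the finite-norm hypothesis of the original analysis. As there, the true payoffs are separated: $|M_\star(i)-M_\star(j)|\ge\Delta>0$ for $i\ne j$.

Query $a_t$ returns $m_t=M_\star(a_t)+\epsilon'_t$, where the $\epsilon'_t$ are independent, centered and lie in $[-\sigma_A,\sigma_A]$. The history $H_T$ consists of the first $T$ queries and answers.

\paragraph{Belief over $\alpha$-Ranks}
Let $r=r(\theta)=f(M)$ and $\rGT=f(M_\star)$. We write $P(\cdot\mid H_T)$ for the posterior of the model, and $r_\star$ for a most probable rank under it. The conditional entropy $\Ent(r\mid H_T)$ is measured in nats and is always averaged over histories drawn from the model.

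\paragraph{Picking Payoffs to Query}
The strategy $\pi_{\IGM}$ greedily maximizes information gain on the payoffs. The gain from entry $a$ is $\frac12\log(1+\operatorname{Var}(M(a)\mid H_t)/\sigma_A^2)$, so it queries an entry of largest posterior variance. The strategy $\pi_{\IGR}$ selects a sequence $a_1,\dots,a_T$ that maximizes the information gain $\Ent(r)-\Ent(r\mid H_T)$. Ties are broken without reference to the observations.

\section{Theoretical Results}

\paragraph{Notions of Regret}
With $\E_\star$ denoting expectation in the true game, the Bayesian and frequentist regrets are
\[
J_T^B=1-\E_\star P(r=r_\star\mid H_T),\qquad
J_T^F=1-\E_\star P(r=\rGT\mid H_T).
\]
The choice of $r_\star$ gives $J_T^B\le J_T^F$.

\paragraph{Regret Bounds}
Both bounds are expressed through
\[
V_T=\left(\frac1{\sigma_0^2}+\frac{\lfloor T/N\rfloor}{\sigma_A^2}\right)^{-1}
\le\frac{N\max(\sigma_0^2,\sigma_A^2)}{T}.
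\]

\begin{proposition}[Information Gain on Payoffs]\label{prop:payoffs}
Under $\pi_{\IGM}$, for every $T\ge1$,
\[
J_T^B\le J_T^F\le N^2\exp\left(\frac{B^2}{2}-\frac{\Delta^2}{16V_T}\right).
\]
\end{proposition}

The main theorem has the same form, with a constant factor lost in the exponent.

\begin{proposition}[Information Gain on $\alpha$-Ranks]\label{prop:ranks}
There is a constant $\kappa\in(0,1]$, depending only on the prior and on $f$, such that under $\pi_{\IGR}$, for every $T\ge1$,
\[
J_T^B\le J_T^F\le N^2\exp\left(\frac{B^2}{2}-\frac{\kappa\Delta^2}{16V_T}\right).
\]
In particular, both regrets tend to zero exponentially in $T$.
\end{proposition}

The proofs are in Appendix~\ref{sec:proofs}. Since the bounds are summable in $T$, the posterior probabilities of $\rGT$ and $r_\star$ also tend to one almost surely.

\paragraph{Recovering the Original Statements}
\citet{rashid} bound regret under $\pi_{\IGM}$ by $\delta_T=Te^{g(T)}$, where $g(T)=\mathcal O(-\sqrt[3]{\Delta^2T})$. Under $\pi_{\IGR}$, their expanded bound is nontrivial only for small $\delta_T\le1/2$, where it reads
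\begin{equation}\label{eq:original}
J_T^B\le1-h_b^{-1}\big(h_b(1-\delta_T)+\delta_TN\log N\big).
\end{equation}
Here $h_b$ is the binary entropy, inverted on $[1/2,1]$. This inverse is decreasing, so the right side of \eqref{eq:original} is at least $\delta_T$. Both statements therefore follow for every $T$ with
\[
g(T)=2\log N+B^2/2-\kappa\Delta^2/(16V_T),
\]
which tends to $-\infty$ linearly, faster than required.

Their appendix also prints a particular formula for $g$, of order $-T^{1/3}$. Our propositions imply both bounds with that formula for all sufficiently large $T$. This restriction is necessary, as a counterexample in Appendix~\ref{sec:further} shows.

\section{Conclusions}

Among query sequences of a given length, the one that is most informative about the $\alpha$-rank minimizes the width up to a constant factor. Together with a Chernoff bound, this gives exponentially small regret in every separated game. We have not optimized $\kappa$, which may be very small for large games. Like the original theorem, ours concerns the $T$-step strategy and does not cover the adaptive greedy algorithm $\alpha$IG.

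\appendix

\section{Proofs}\label{sec:proofs}

\paragraph{Notation}
A \emph{design} is a fixed sequence of queries $a_1,\dots,a_T$. Let $X$ be the matrix with rows $x_{a_t}^\top/\sigma_A$, and let $Y_t=(m_t-\mu(a_t))/\sigma_A$. The posterior of $\theta$ is
\[
\Nor(\Sigma X^\top Y,\ \Sigma),\qquad\text{where}\qquad
\Sigma=(I+X^\top X)^{-1}\preceq I.
\]
The covariance does not involve $Y$. Hence $\pi_{\IGM}$, like $\pi_{\IGR}$, is a design.

\paragraph{Comparisons and Width}
A \emph{comparison} is a nonconstant affine function of $\theta$ of the form $\ell(\theta)=M(i)-M(j)$. We denote its gradient by $v_\ell$. A point is \emph{generic} if no comparison vanishes there. Separation makes $\theta_\star$ generic, and prior and posterior draws are almost surely generic.

Fix an inclusion-minimal set $W$ of comparisons whose signs determine $r$ at generic points. Then $|W|\le N^2$. If $W$ is empty, all regrets are zero, so assume that it is not. The \emph{width} of a design is
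\[
s=\max_{\ell\in W}s_\ell,\qquad s_\ell=|\Sigma^{1/2}v_\ell|,
\]
so that $s_\ell$ is the posterior standard deviation of $\ell$. Lemmas~\ref{lem:tail} and~\ref{lem:entropy}, proved below, say that every design satisfies
\[
J_T^F\le N^2e^{B^2/2-\Delta^2/(4s^2)}
\qquad\text{and}\qquad
cs\le\Ent(r\mid H_T)\le Cs.
\]

\begin{proof}[Proof of Proposition~\ref{prop:payoffs}]
Let $n=\lfloor T/N\rfloor$. Some entry occurs at least $n+1$ times among the first $T+1$ queries of $\pi_{\IGM}$. Just before its $(n+1)$st query it has been observed $n$ times, so its variance is at most $V_T$. At that moment it has the largest variance of any entry. Variances never increase, so after $T$ queries they are all at most $V_T$. A comparison is a difference of two entries, which gives $s_{\IGM}\le2\sqrt{V_T}$. Apply Lemma~\ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ranks}]
By Lemma~\ref{lem:entropy} and the definition of $\pi_{\IGR}$,
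\[
c\,s_{\IGR}\le\Ent(r\mid H_T^{\IGR})\le\Ent(r\mid H_T^{\IGM})\le C\,s_{\IGM}\le2C\sqrt{V_T}.
\]
Apply Lemma~\ref{lem:tail} and set $\kappa=(c/C)^2$.
\end{proof}

\begin{lemma}[Width Controls Regret]\label{lem:tail}
A design of width $s$ has $J_T^F\le N^2\exp\big(B^2/2-\Delta^2/(4s^2)\big)$.
\end{lemma}

\begin{proof}
In the true game, $Y=X\theta_\star+\xi$. The $\xi_t$ are independent, centered and bounded by $1$, so convexity gives $\E_\star e^{\lambda\xi_t}\le\cosh\lambda\le e^{\lambda^2/2}$. A posterior draw $\theta'$ can be written as
\[
\theta'-\theta_\star=-\Sigma\theta_\star+\Sigma X^\top\xi+\Sigma^{1/2}Z,
\]
with $Z\sim\Nor(0,I)$ independent of $\xi$. Bounding the three terms in turn, for any $u\in\R^d$,
\[
\log\E_\star e^{u^\top(\theta'-\theta_\star)}
\le\frac{B^2+|\Sigma u|^2}{2}+\frac{|X\Sigma u|^2}{2}+\frac{u^\top\Sigma u}{2}
=\frac{B^2}{2}+u^\top\Sigma u,
\]
where the equality uses $\Sigma(I+X^\top X)\Sigma=\Sigma$.

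Now $J_T^F$ is the probability that $r(\theta')\ne r(\theta_\star)$. On this event, some $\ell\in W$ has opposite signs at $\theta'$ and $\theta_\star$. For a given $\ell$, take $u=-\operatorname{sign}(\ell(\theta_\star))\,\Delta v_\ell/(2s^2)$, so that $u^\top\Sigma u\le\Delta^2/(4s^2)$. Since $|\ell(\theta_\star)|\ge\Delta$, a change of sign forces $u^\top(\theta'-\theta_\star)\ge\Delta^2/(2s^2)$. Markov's inequality and a union bound over $W$ finish the proof.
\end{proof}

\begin{lemma}[Entropy Is Comparable to Width]\label{lem:entropy}
There are constants $0<c\le C$, depending only on the prior and on $f$, such that every design of width $s$ has $cs\le\Ent(r\mid H_T)\le Cs$.
\end{lemma}

\begin{proof}
All probabilities in this proof are under the model. Fix $\ell\in W$ and write $v=v_\ell$.

\emph{Upper bound.} Given $H_T$, the law of $\ell(\theta)$ is $\Nor(m,s_\ell^2)$, where $m$ is itself Gaussian with variance $|v|^2-s_\ell^2$. The less likely sign has posterior probability $p\le e^{-m^2/(2s_\ell^2)}$. By Jensen's inequality, $h_b(p)\le2\log(\sqrt p+\sqrt{1-p})\le2\sqrt p$. A Gaussian integral now gives
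\[
\Ent(\operatorname{sign}\ell(\theta)\mid H_T)
\le2\,\E e^{-m^2/(4s_\ell^2)}
\le2\left(1+\frac{|v|^2-s_\ell^2}{2s_\ell^2}\right)^{-1/2}
\le\frac{3s}{|v|}.
\]
The signs of the members of $W$ determine $r$. By subadditivity of entropy, we may take $C=\sum_{\ell\in W}3/|v_\ell|$.

\emph{Lower bound.} By minimality of $W$, there are two generic points of different rank at which every member of $W$ except $\ell$ has the same sign. The segment between them crosses $\{\ell=0\}$ at a point $z$, and the other members keep their signs near $z$. Hence, within some distance $2\rho>0$ of $z$, generic points on opposite sides of $\{\ell=0\}$ have different ranks. Neither $z$ nor $\rho$ depends on the design.

Draw $\theta',\theta''$ independently from the posterior and write them as $U\pm\Sigma^{1/2}G$. The sum and difference of two i.i.d.\ Gaussians are independent, and the posterior mean has law $\Nor(0,I-\Sigma)$. Therefore $U\sim\Nor(0,I-\Sigma/2)$ and $G\sim\Nor(0,I/2)$ are independent. Since $\Sigma\preceq I$, the two draws almost surely have different ranks when
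\[
|G|<\rho,\qquad|U-z|<\rho,\qquad|\ell(U)|<t:=|v^\top\Sigma^{1/2}G|.
\]
Condition on $G$ with $|G|<\rho$, so that $t\le\rho|v|$. The slab $\{|\ell|<t\}$ occupies at least a fraction $t/(\rho|v|)$ of the ball of radius $\rho$ around $z$, as one sees by shrinking the ball along $v$. The density of $U$ at $u$ is at least $(2\pi)^{-d/2}e^{-|u|^2}$, because its covariance lies between $I/2$ and $I$. So the two conditions on $U$ hold with probability at least $b_\ell t$, where $b_\ell>0$ does not depend on the design. Using $-\log p\ge1-p$, and then the rotation invariance of $G$,
\begin{equation}\label{eq:lower}
\Ent(r\mid H_T)\ge P\big(r(\theta')\ne r(\theta'')\big)
\ge b_\ell\,\E\big[t\,\mathbf 1_{|G|<\rho}\big]
=s_\ell\,b_\ell\,\E\big[|G_1|\,\mathbf 1_{|G|<\rho}\big].
\end{equation}
Let $c$ be the minimum over $\ell\in W$ of the coefficient of $s_\ell$.
\end{proof}

\section{Further Results}\label{sec:further}

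The proofs above do not use this appendix. It supports our two comments on the original analysis.

\paragraph{Averaging over the Prior}
Suppose that $W$ is nonempty. Every design has $\operatorname{tr}(X^\top X)\le T\sigma_0^2/\sigma_A^2$, and so has width $\Omega(T^{-1/2})$. We showed that both strategies have width $O(T^{-1/2})$. By Lemma~\ref{lem:entropy}, both have $\Ent(r\mid H_T)=\Theta(T^{-1/2})$.

The same rate holds for $J_T^B$ if $\E_\star$ is replaced by expectation under the model. Indeed, every probability vector satisfies
\[
1-\max_ip_i\le1-\sum_ip_i^2\le2\big(1-\max_ip_i\big),
\]
so this regret is within a factor of two of the probability in \eqref{eq:lower}. The conclusion $J_T^B\to0$ thus holds under either reading of the expectation, while the fast rates require a fixed game.

\paragraph{The Printed Constants}
Corollary~1 of \citet{rashid} specifies
\[
g(T)=-\left(\frac{\frac{\Delta^2}{4}\big(\sigma_0^{-2}+(T/N-1)\sigma_A^{-2}\big)-2\beta}
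{150\log\det(I+\sigma_A^{-2}K)}\right)^{1/3}.
\]
Here $\beta=\sigma_0^2|M_\star|^2$ as printed, and $\beta=\sigma_0^{-2}|M_\star|^2$ was presumably intended. With either value, the resulting bounds cannot hold for all games and all budgets.

Take one population with two strategies, so that $N=4$. The $\alpha$-rank is $(1-\epsilon,\epsilon)$ or $(\epsilon,1-\epsilon)$, according to the order of the off-diagonal entries $M(2)$ and $M(3)$. For $T\ge1000$, let the observations be noiseless and set
\[
\sigma_A=1,\qquad\sigma_0^2=1000/T,\qquad M=\sigma_0\theta,\qquad\theta_\star=(1,2,3,4),\qquad\Delta=\sigma_0.
\]
Then $\beta\le30$, the numerator in $g(T)$ is at least $250/4-60>2$, and the denominator is $O(1/T)$. Along this sequence of games, $Te^{g(T)}$ and the right side of \eqref{eq:original} both tend to zero.

However, under any design, the posterior of $\theta_2-\theta_3$ has mean in $[-3,3]$ and variance at least $2/1001$. Both ranks keep posterior probability bounded away from zero, and so $J_T^B$ does not tend to zero along the sequence.

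\end{document}
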